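# Learning the Noise in Contrastive Estimation: the Trade-off between Training and Annealing

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-Contrastive Estimation (NCE) and Importance Sampling work well when the noise resembles the data, but such a noise has to be built. It can be trained in advance, or refined during sampling by calls to the energy, as in annealing. Many current methods do both. We determine what each resource buys for well-conditioned log-concave data in dimension $d$.

Consider a noise with exact weights that is trained with $n$ calls and makes $r$ calls per draw. We prove that its best worst-case overlap with the data is
$$\exp\big(-\tilde\Theta(d/(r\log^2 n))\big).$$
The impossibility result holds for every such algorithm. The matching construction uses the perfect-sampling model that is customary for annealing. It follows that the optimal total budget for estimating the normalization constant by NCE is $\exp(\tilde\Theta((d/r)^{1/3}))$. A polynomial budget requires $d/\mathrm{polylog}(d)$ calls per draw, essentially what annealing needs with no training.

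For the energy parameters, exact weights can be dispensed with. We show that any usable noise still requires $\Omega(\log d/\log\log n)$ calls per draw.

## 1 Introduction

Contrastive learning estimates a statistical model by classifying data against noise. In Noise-Contrastive Estimation (Gutmann and Hyvärinen, 2012), the classifier recovers both the energy of the model and its normalization constant. Its accuracy depends above all on the noise.

Chehab, Gramfort and Hyvärinen (2023a) asked which noise is optimal for a given computational budget. For the normalization constant, it is the data distribution. For the energy parameters, in the limit of abundant noise, it is a reweighting of the data distribution. They also pointed out a circularity: these distributions are at least as hard to sample and evaluate as the one being estimated. Their budget does not include that cost.

There are two usual ways around the circularity. One is to *train* a noise, such as a normalizing flow (Noé et al., 2019; Gao et al., 2020). The other is to *anneal*, moving a simple noise toward the data through intermediate distributions (Neal, 2001; Chehab et al., 2023b). Many methods combine the two (Wu et al., 2020; Arbel et al., 2021; Zhang and Chen, 2022). The hope is that training, which is paid for once, can replace most of the annealing, which is paid for at every draw.

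We optimize over all such combinations and reach three conclusions.

- **Training and annealing have very different returns.** The gap between noise and data decreases in proportion to the number of calls per draw, but only with the squared logarithm of the training effort.
- **Polynomial training cannot substantially shorten annealing.** Nearly $d$ calls per draw remain necessary. Unlimited training does not help either, if the trained network has polynomial size.
- **Giving up exact weights does not make a bounded number of calls sufficient**, unless training costs $\exp(d^{\Omega(1)})$.

Section 2 sets up the problem. Section 3 treats the normalization constant and Section 4 the energy parameters. Section 5 discusses limitations and related work. Proofs are in the appendices.

## 2 Background on Noise-Contrastive Estimation

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $d$ is sufficiently large. The notation $\tilde\Theta$ hides powers of $\log d$.

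### 2.1 Accessing the Energy

Let $\mathcal V$ be the class of $C^2$ energies on $\mathbb R^d$ satisfying
$$V(0)=0,\qquad \nabla V(0)=0,\qquad I\preceq\nabla^2V\preceq 2I .$$
Write $Z=\int e^{-V}$, and let $p=e^{-V}/Z$ be the data density. An algorithm accesses $V$ through *steps* of two kinds.

**Query.** It chooses a point and receives the value and all existing derivatives of $V$ there.

**Tempered draw.** It chooses $\lambda\in[0,1]$, $\alpha\ge0$ and $b\in\mathbb R^d$, with $\lambda+\alpha>0$. It receives an exact draw from the density proportional to
$$\exp\big(-\lambda V(x)+\langle b,x\rangle-\alpha|x|^2/2\big),$$
together with a query at that point.

A data point is one tempered draw. So is one stage of annealing from a standard Gaussian, under the perfect-sampling assumption of Chehab et al. (2023b). Allowing tempered draws only strengthens our impossibility results. Computation between steps is free.

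### 2.2 Designing a Noise that Calls the Energy

**Definition.** An *$r$-step noise* assigns to each $V\in\mathcal V$ a noise law $Q$ and a data law $P$ on a common space of trajectories. Under $P$, one coordinate of the trajectory has density $p$. A single randomized algorithm must, for every $V$, use at most $r$ steps to draw $\omega\sim Q$ and return the weight
$$w(\omega)=Z\,\frac{dP}{dQ}(\omega).$$
Any singular part of $P$ is ignored in this derivative. In particular,
$$\mathbb E_Q\,w\le Z\qquad\text{for every }V\in\mathcal V. \tag{1}$$

An ordinary noise density $q$ has $r=1$ and $w=e^{-V}/q$. The definition also covers annealed importance sampling, flows containing gradient or Langevin layers, and diffusion samplers with path weights. In these methods, the weight formula is correct for every energy, whatever the parameters of the network.

A *learner with $n$ steps* is a randomized algorithm that uses at most $n$ steps and returns an $r$-step noise. That noise needs to be efficient only for the energy on which it was trained. Its weights must remain correct for all energies. Without this requirement, the learner could compute $Z$ by another method and store the answer.

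### 2.3 Measuring the Estimation Error

NCE classifies $T_1\ge1$ data trajectories against $T_0\ge1$ noise trajectories, all drawn afresh after training. Let $T=T_0+T_1$. Following Chehab et al. (2023a, Table 3), we measure its performance for $\log Z$ by the asymptotic mean-squared error
$$\mathrm{MSE}=\left(\int\frac{T_1dP\;T_0dQ}{T_1dP+T_0dQ}\right)^{-1}-\frac1{T_0}-\frac1{T_1}. \tag{2}$$
This is the error of the logistic loss, which is optimal in the NCE family (Bennett, 1976; Meng and Wong, 1996).

The error is controlled by the *overlap*
$$\mathcal A=\mathbb E_Q\sqrt{w/Z}=\int\sqrt{dP\,dQ}.$$
Appendix A shows that
$$\mathrm{MSE}\ge\frac4{T\mathcal A}-2,\qquad\text{and}\qquad \mathrm{MSE}\le\frac4{T\mathcal A^2}\ \text{ if }T_0=T_1. \tag{3}$$

### 2.4 What Is Known about Each Resource

**Fixed noise.** The sample size of Importance Sampling is governed by the exponential of the Kullback–Leibler divergence (Chatterjee and Diaconis, 2018). For NCE, a moment-matched Gaussian noise can give an error exponential in $d$ (Lee et al., 2023). Those authors suggest training or annealing as remedies.

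**Annealing.** Intermediate distributions can bring the cost down to a polynomial (Neal, 2001; Chehab et al., 2023b; Guo et al., 2025).

**Training.** Computing $Z$ from scratch requires $d^{1-o(1)}$ queries, and polynomially many suffice (Ge et al., 2020). This does not limit a learner with polynomial training, which may already know $Z$. We are not aware of an earlier lower bound for trained noises that call the energy while sampling.

## 3 Theoretical Results for the Normalization Constant

In Theorems 1 and 2, assume $d\le n\le e^{\sqrt d}$ and $1\le r\le d$.

### 3.1 A limit for every trained noise

**Theorem 1 (Limit of training).** *Let*
$$\Delta=\frac{d}{r\,\log^2n\,\log\log n}.$$

*(a) For any collection of at most $2^n$ noises with $r$ steps, there is a smooth $V\in\mathcal V$ for which all of them have $\mathcal A\le Ce^{-c\Delta}$.*

*(b) For any learner with $n$ steps, there is a smooth $V\in\mathcal V$ for which the learned $r$-step noise has $\mathcal A\le Ce^{-c\Delta}$ with probability at least $0.9$.*

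Part (a) applies to any architecture whose parameters occupy $n$ bits, however they are chosen. Part (b) allows unlimited size and precision but limits the training.

The proof is in Appendices B and C. It hides many small bumps with random signs in the energy. Most signs remain unknown after training. Slightly biasing them would lower $Z$ by a large factor, and one short run cannot rule out that bias. Condition (1) therefore forces the weight to be small on almost every run.

Only (1) is used. The theorem thus applies to every nonnegative unbiased estimator of $Z$, including Sequential Monte Carlo with $r$ counting the steps of all particles. It also has non-asymptotic consequences. If $\hat Z$ is the average of $T$ independent weights, then
$$\Pr(\hat Z>\mathcal A Z)\le\sqrt{T\mathcal A},\qquad \log Z-\mathbb E_Q\log w\ge2\log(1/\mathcal A). \tag{4}$$
So Importance Sampling severely underestimates $Z$ when $T\ll1/\mathcal A$, and the variational bound $\mathbb E_Q\log w$ is loose by at least $c\Delta-C$.

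### 3.2 A noise that attains the limit

Our construction learns a blurred version of the data and uses annealing only to remove the blur. Let $p_t=p*\mathcal N(0,tI)$, and let $q$ be a positive density that estimates $p_t$. Given $y$, define
$$U_y(x)=V(x)-V(y)-\langle\nabla V(y),x-y\rangle,$$
$$\pi_\lambda(x\mid y)\propto\exp\Big(-\lambda U_y(x)-\langle\nabla V(y),x-y\rangle-\frac{|x-y|^2}{2t}\Big).$$
Let $M=r-1$. A trajectory is $(y,x_1,\dots,x_M)$, with the $x_i$ independent given $y$.

| | Law of $y$ | Law of $x_i$ given $y$ |
|---|---|---|
| Noise $Q$ | $q$ | $\pi_{(i-1)/M}$ |
| Data $P$ | $p_t$ | $\pi_{i/M}$ |

Under $P$, the point $x_M$ is a data point and $y$ is its blurred copy. Either kind of trajectory costs $r$ steps. The weight is
$$w=\frac1{q(y)}\exp\Big(-V(y)+\frac t2|\nabla V(y)|^2-\frac1M\sum_{i=1}^MU_y(x_i)\Big). \tag{5}$$

**Theorem 2 (Optimal trained noise).** *Let $r\ge2$. There is a learner that uses only $n$ data points and chooses among at most $2^n$ noises with $r$ steps, such that for every $V\in\mathcal V$, with probability at least $0.9$,*
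$$\mathcal A\ge\frac12\exp\Big(-\frac{Cd\log^6d}{r\log^2n}\Big).$$
*Without training, annealing achieves $\mathcal A\ge e^{-d/(8r)}$.*

The proof, in Appendix D, takes $t$ of order $\log^3d/\log n$. The exponents in Theorems 1 and 2 agree up to powers of $\log d$, simultaneously in $n$ and $r$.

### 3.3 Optimal total budget

Let $\mathsf B(d,r)$ be the smallest value of $n+rT$ for which some learner achieves $\mathrm{MSE}\le1$ with probability at least $1/2$, for every $V\in\mathcal V$.

**Corollary (Cost of NCE, including its noise).** *For $2\le r\le d$,*
$$c\Big(\frac d{r\log d}\Big)^{1/3}\le\log\mathsf B(d,r)\le C\Big(\frac dr\Big)^{1/3}\log^2d .$$
*For fixed $K\ge1$, a budget of at most $d^K$ requires*
$$r\ge \frac{c_K\,d}{\log^3d\,\log\log d}.$$
*With $r=d$, a budget $O(d)$ suffices without training.*

For example, allowing $\sqrt d$ calls per draw still leaves a total cost of $\exp(d^{1/6+o(1)})$. The corollary follows from (3) and the two theorems; see Appendix A.

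## 4 Theoretical Results for the Energy Parameters

When only the energy parameters matter, the noise need not have a known normalization, because the intercept of the classifier absorbs it. We therefore drop (1) and ask only that the noise can be drawn.

An *$r$-query generator* makes at most $r$ queries and outputs a point of $\mathbb R^d$, with some law $q$. It may not use tempered draws, since one of those is already a data point. The learner that produces it may use both kinds of steps.

**Theorem 3 (Limit of training, without weights).** *Suppose that $n\ge d$ and*
$$r+1\le\frac{c\log d}{\log\log n}.$$
*For any learner with $n$ steps that returns an $r$-query generator, there is a smooth $V\in\mathcal V$ such that, with probability at least $0.9$,*
$$\int\sqrt{dp\,dq}\le e^{-\sqrt d}.$$

The proof is in Appendix E. In particular, a generator with a bounded number of queries needs $\exp(d^{\Omega(1)})$ training steps to avoid being nearly singular to the data.

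To translate this into an estimation error, consider the unnormalized model $\exp(-V(x)+\langle\theta,x\rangle)$ at $\theta^*=0$, with a free normalization. Let $\mathcal J$ be its Fisher information. Even if the density of $q$ is supplied for free, Appendix A gives
$$\mathrm{MSE}(\hat\theta)\ge c\,e^{\sqrt d/2}\;\frac{\operatorname{tr}\mathcal J^{-1}}T \tag{6}$$
on the event in Theorem 3. Using the data distribution as noise would give $4\operatorname{tr}\mathcal J^{-1}/T$.

## 5 Discussion

### 5.1 Scope of the Results

**Sampling and weighting.** On the class $\mathcal V$, a point within total variation $1/10$ of the data can be generated with $d^{o(1)}$ first-order queries and no training (OpenAI, 2026). By Theorem 1, constant overlap *with exact weights* requires $d^{1-o(1)}$ steps, even after polynomial training. Of the two difficulties raised by Chehab et al. (2023a), evaluating the noise is therefore much greater than sampling it.

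**Limitations.** Our bounds are worst-case, and structured energies may be easier. Theorem 2 does not control arithmetic cost. For $r>2$, it uses exact tempered draws, and we do not know whether queries alone attain the same trade-off. We have no matching upper bound for Theorem 3.

### 5.2 Further related work

**Lower bounds.** Hiding a small bias in a product of low-dimensional energies is an idea of Ge et al. (2020). Here the bias is absent from the data and enters only through (1), which is why the argument survives training. Our moment argument for Theorem 1(a) follows the multi-instance method for algorithms with advice (see Chung et al., 2020).

Logarithmic lower bounds for sampling are known for first-order algorithms without training (Chewi et al., 2023; OpenAI, 2026). Theorem 3 allows training and derivatives of all orders. It rests on the classical hardness of parity for decision trees.

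**Learning blurred densities.** Appendix D uses the heat-flow transport of Kim and Milman (2012). Its Appell-polynomial calculation is borrowed from recent work on log-concave measures (Bizeul et al., 2026; Balasubramanian and Kasiviswanathan, 2026). Chen et al. (2026) give related derivative bounds for smoothed energies. Low-degree approximation is used for high-dimensional learning by Gatmiry et al. (2024) and by Bizeul and Klartag (2025).

## 6 Conclusion

We optimized the noise of NCE while counting the cost of building it. For well-conditioned log-concave data, the optimal gap between noise and data is $d/(r\log^2n)$, up to logarithmic factors. It is attained by learning the data at a coarse resolution and annealing the remainder. With exact weights and a polynomial budget, training saves at most a polylogarithmic factor in the length of annealing.

## Appendix A. From the Overlap to the Estimation Error

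**Proof of (3).** Since $xy/(x+y)\le\sqrt{xy}/2$, the integral in (2) is at most $T\mathcal A/4$. This gives the first bound. By Cauchy–Schwarz,
$$\int \frac{dP\,dQ}{dP+dQ}\ge\frac{\mathcal A^2}2,$$
which gives the second.

The second bound has a finite-sample version. Let $T_0=T_1$, let $\ell=\log(w/Z)$, and let $\sigma$ be the sigmoid. The error of NCE in $\log Z$ is the zero of the increasing function
$$u\mapsto\sum_{\rm data}\sigma(u-\ell)-\sum_{\rm noise}\sigma(\ell-u).$$
This function has mean $(e^u-1)S_u$ and variance at most $(e^u+1)S_u$, where
$$S_u=\frac T2\int \frac{dP\,dQ}{dP+e^udQ}\ge \frac{T\mathcal A^2}{4e}\qquad(|u|\le1).$$
By Chebyshev's inequality, the absolute error exceeds $\delta\le1$ with probability at most $C/(\delta^2T\mathcal A^2)$.

**Proof of (4).** Subadditivity of the square root gives $\mathbb E(\hat Z/Z)^{1/2}\le\sqrt T\mathcal A$. Markov's inequality gives the first claim. The second is Jensen's inequality.

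**Proof of the Corollary.** For the upper bound, apply Theorem 2 and (3) with $\log n$ of order $(d/r)^{1/3}\log^2d$.

For the lower bound, put $\ell=(d/(r\log d))^{1/3}$. If $\ell\le\log d$, then $r\ge d/\log^4d$, so $\log\mathsf B\ge\log r\ge\ell/2$. Otherwise, apply Theorem 1(b) with $n=\lceil e^\ell\rceil$, for which $\Delta\ge c\ell$. Either training takes more than $n$ steps, or (3) forces $T\ge ce^{c\ell}$.

Taking $n=\lceil d^K\rceil$ instead shows that a budget $d^K$ requires $\Delta\le CK\log d$, which is the bound on $r$. The final claim follows from the untrained case of Theorem 2.

**Proof of (6).** The generalized score is $s=(x,-1)$. Put
$$\mathbf I=\mathbb E_p\,ss^\top,\qquad \mathbf H=\int\frac{T_1dp\;T_0dq}{T_1dp+T_0dq}\,ss^\top .$$
The asymptotic covariance of $\hat\theta$ is the $\theta$-block of $\mathbf H^{-1}$ (Gutmann and Hyvärinen, 2012, Theorem 3). The rank-one correction in that theorem affects only the intercept, because the last coordinate of $s$ is constant.

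For a log-concave law, the $L^4$ and $L^2$ norms of affine functions are comparable. With $\mathcal A=\int\sqrt{dp\,dq}$, Cauchy–Schwarz therefore gives
$$v^\top\mathbf Hv\le T\int\langle v,s\rangle^2\min(dp,dq)\le CT\sqrt{\mathcal A}\;v^\top\mathbf Iv .$$
Invert this inequality. The $\theta$-block of $\mathbf I^{-1}$ is $\mathcal J^{-1}$, which proves (6).

## Appendix B. A Family of Hard Energies

Set
$$k=\lceil30\log n\rceil,\qquad m=k\log k,\qquad L=\lfloor d/k\rfloor,\qquad R=\sqrt k/5 .$$
Then $2^{-k}\le n^{-20}$ and $L\ge d/(2k)$. Let $\gamma=\mathcal N(0,\frac23I_k)$. A center $z_j\in\mathbb R^k$ defines a *ball* and a *core*:
$$B_j=\{u:|u-z_j|\le R\},\qquad K_j=\{u:|u-z_j|^2\le R^2-1\}.$$

### B.1 Placing the balls

**Lemma 1.** *There are absolute constants $c_0,C_0>0$ and a finite set of centers such that:*

1. *$0\notin B_j$ and $\gamma(B_j)\le2^{-k}$ for every $j$.*
2. *$\sum_j\gamma(K_j)\ge c_0m$.*
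3. *For every $u$ and every unit vector $v$, $\ \sum_{j:u\in B_j}(1+\langle u-z_j,v\rangle^2)\le C_0m$.*

*Proof.* A ball of radius $R$ has volume $v_R\le(2\pi e/25)^{k/2}$. Its $\gamma$-measure is therefore at most $(3e/50)^{k/2}\le2^{-k}$.

Draw the centers from a Poisson process of intensity $m/v_R$ on $\{|z|\le3\sqrt k\}$. A point with $|u|\le2\sqrt k$ lies on average in $m(1-25/k)^{k/2}\ge cm$ cores, and these points have $\gamma$-measure at least $5/6$. Thus $\sum_j\gamma(K_j)$ has mean at least $cm$. Its variance is at most $2^{-k}m$. Property 2 holds with probability tending to one.

For property 3, take a $1/k$-net of $\{|u|\le4\sqrt k\}$ and a $1/4$-net of the unit sphere. They can be chosen to give at most $e^{3m}$ pairs $(u,v)$. Let $R'=R+1/k$, so that $v_{R'}\le2v_R$.

If $z$ is uniform in the ball of radius $R'$ around $u$, the even moments of $\langle u-z,v\rangle$ are at most those of $\mathcal N(0,R'^2/k)$. Hence $\mathbb Ee^{\langle u-z,v\rangle^2}\le2$. The exponential formula for Poisson processes gives
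$$\mathbb E\exp\sum_{j:|u-z_j|\le R'}\big(1+\langle u-z_j,v\rangle^2\big)\le e^{4em}.$$
By a union bound, with probability tending to one, all these sums are at most $Cm$.

The bound extends to every unit $v$ at the cost of a factor two, by the usual net bound for quadratic forms. It extends to every $u$ in a ball by passing to the nearest net point, at the cost of another constant factor.

Finally, delete the at most $C_0m$ balls containing the origin. This changes the sum in property 2 by at most $C_0m2^{-k}$. ∎

### B.2 Defining the energies

Fix a smooth nondecreasing $\psi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Give each ball $N$ nested layers:
$$\varphi_{jl}(u)=\psi\big(N(R^2-|u-z_j|^2)-l+1\big),\qquad l=1,\dots,N .$$
Each $\varphi_{jl}$ vanishes outside $B_j$ and equals one on $K_j$. For given $u$ and $j$, the argument of $\psi$ lies in $(0,1)$ for at most one $l$. Call that layer *active*.

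Split $x\in\mathbb R^d$ into blocks $x_1,\dots,x_L\in\mathbb R^k$ and leftover coordinates. For signs $\varepsilon_{bjl}\in\{\pm1\}$, define
$$h_b=a\sum_{j,l}\varepsilon_{bjl}\varphi_{jl},\qquad a=\frac{c_1}{N^2m},\qquad V_\varepsilon(x)=\frac34|x|^2-\sum_{b=1}^Lh_b(x_b).$$
We have
$$\nabla^2\varphi_{jl}=4N^2\psi''\,(u-z_j)(u-z_j)^\top-2N\psi'I,$$
and this vanishes unless the layer is active. By property 3, a small absolute constant $c_1\le1$ ensures $|h_b|\le\frac12$ and $\|\nabla^2h_b\|\le\frac12$. Also, $h_b$ vanishes near the origin. So $V_\varepsilon\in\mathcal V$ for **every** choice of signs. Its normalization constant is
$$Z=(4\pi/3)^{d/2}\prod_b\zeta_b,\qquad \zeta_b=\int e^{h_b}d\gamma .$$

### B.3 Two properties

**Concentration.** Let the signs be independent and uniform. Suppose that $|g(u,\varepsilon)|\le Cm$, that $g$ depends only on the signs of one block, and that it depends on those of ball $j$ only when $u\in B_j$. The Efron–Stein inequality and Lemma 1 give
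$$\operatorname{Var}_\varepsilon\int g\,d\gamma\le Cm^2\sum_j\gamma(B_j)^2\le Cm^32^{-k}. \tag{7}$$
Given one such integral per block, all of them are therefore within $n^{-2}$ of their means with probability $1-o(1)$.

**Simulating steps.** A *probe* chooses a block and a point $u$, and reads all signs of the at most $C_0m$ balls containing $u$. A query can be simulated with $L$ probes.

A tempered density factorizes over blocks, each factor being a Gaussian multiplied by $e^{\lambda h_b}$. Sample each factor by rejection from that Gaussian, accepting with probability $e^{\lambda h_b-1/2}\ge e^{-1}$. Each attempt costs one probe, and the accepted attempts also supply the accompanying query. Hoeffding's inequality shows that, for every $\varepsilon$,
$$\Pr(s\text{ steps need more than }10sL\text{ probes})\le e^{-sL}. \tag{8}$$

## Appendix C. Proof of Theorem 1

Take $N=1$ and drop the layer index. Let $\bar\zeta\in[1,2]$ and $\bar Z$ be the means of $\zeta_b$ and $Z$ under uniform signs. By (7), $Z\ge\bar Z/2$ with probability $1-o(1)$.

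Fix an $r$-step noise. Simulate its run by probes and stop after $10rL$ probes. Let $E$ be the event that it has finished. The stopped run reads at most $\ell=10C_0mrL\le n^3$ signs.

**1. Biasing the signs lowers $Z$.** Fix arbitrary values for a set $\mathcal I$ of at most $n^7$ signs, of which $\mathcal I_b$ lie in block $b$. For $0\le\tau\le\frac12$, let $\mathbb E_\tau$ denote expectation when the other signs are independent with mean $-\tau$.

Let $\nu(u)$ be the number of cores containing $u$. Put $F(u)=\prod_j\cosh(a\varphi_j(u))\ge1$, so that $\int F\,d\gamma=\bar\zeta$. Outside the balls of $\mathcal I_b$,
$$\mathbb E_\tau e^{h_b(u)}=F(u)\prod_j\big(1-\tau\tanh(a\varphi_j(u))\big)\le F(u)-\frac{\tau a\nu(u)}4 .$$
Here we used $\tanh a\ge a/2$ and $a\nu(u)\le\frac12$. On the balls of $\mathcal I_b$, the left side exceeds the right side by at most $2$. Integrating and applying Lemma 1 gives
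$$\mathbb E_\tau\zeta_b\le\bar\zeta-c_0c_1\tau/4+2|\mathcal I_b|2^{-k}.$$
The blocks are independent, so
$$\mathbb E_\tau Z\le\bar Z\exp(1-c_0c_1\tau L/8). \tag{9}$$

**2. One run cannot rule out the bias.** The likelihood ratio of the stopped transcript, for bias zero against bias $\tau$, is
$$\Lambda=\prod(1-\tau\varepsilon_{bj})^{-1}.$$
The product is over the distinct signs read outside $\mathcal I$. Under $\mathbb E_0$, each new factor has conditional mean $(1-\tau^2)^{-1}$. Hence $\mathbb E_0\Lambda\le(1-\tau^2)^{-\ell}\le e^{2\tau^2\ell}$.

Condition (1), applied to every $V_\varepsilon$, gives
$$\mathbb E_0[w\mathbf 1_E/\Lambda]=\mathbb E_\tau[w\mathbf 1_E]\le\mathbb E_\tau Z.$$
By Cauchy–Schwarz and (9),
$$\mathbb E_0\Big[\sqrt{w/\bar Z}\,\mathbf 1_E\Big]\le\exp\Big(\frac12-\frac{c_0c_1\tau L}{16}+10C_0\tau^2mrL\Big).$$
Choose $\tau=c_2/(mr)$, with $c_2$ a small absolute constant. We obtain
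$$\mathbb E_0\Big[\sqrt{w/\bar Z}\,\mathbf 1_E\Big]\le e^{1-D},\qquad D=\frac{c_3L}{mr}\ge c\Delta . \tag{10}$$
This holds for every $\mathcal I$ of the stated size and all values of its signs.

**3. From one noise to many.** Define
$$Y(\varepsilon)=\mathbb E\Big[\sqrt{w/\bar Z}\,\mathbf 1_E\,\Big|\,\varepsilon\Big].$$
Perform $M=n^4$ stopped runs on the same energy, with independent internal randomness. Given $\varepsilon$, the product of their values of $\sqrt{w/\bar Z}\,\mathbf 1_E$ has mean $Y^M$.

Now let $\varepsilon$ be uniform. Before any run, at most $M\ell\le n^7$ signs have been read, and the others are conditionally uniform. Applying (10) to each run in turn gives $\mathbb EY^M\le e^{M(1-D)}$. Therefore
$$\Pr_\varepsilon\big(Y>e^{2-D}\big)\le e^{-n^4}.$$
For any collection of at most $2^{n^3}$ noises, with probability $1-o(1)$, we thus have $Z\ge\bar Z/2$ and $Y\le e^{2-D}$ for every member. On this event, Cauchy–Schwarz, (1) and (8) give
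$$\mathcal A\le\sqrt2\,Y+\Pr(E^c\mid\varepsilon)^{1/2}\le\sqrt2\,e^{2-D}+e^{-rL/2}\le Ce^{-c\Delta}.$$
This proves (a).

**4. Training.** Simulate the learner by probes and stop after $10nL$ of them. By (8), it finishes with probability $1-o(1)$.

Fix all its randomness, including that of the rejection sampler. It is now a decision tree on the signs, of depth at most $10C_0mnL\le n^3$. So it has at most $2^{n^3}$ possible outputs, and step 3 applies to them.

Averaging over the fixed randomness, the learned noise satisfies $\mathcal A\le Ce^{-c\Delta}$ with probability $1-o(1)$ over $\varepsilon$ and the training. Some $\varepsilon$ therefore satisfies (b). ∎

## Appendix D. Proof of Theorem 2

We use the Poincaré inequality: if a density has an energy with Hessian at least $\sigma^{-2}I$, then $\operatorname{Var}g\le\sigma^2\mathbb E|\nabla g|^2$. Also, integration by parts gives $\mathbb E_p|X|^2\le\mathbb E_p\langle\nabla V(X),X\rangle=d$.

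### D.1 Annealing

Let $\pi_\lambda\propto\pi_0e^{-\lambda U}$, and let $\Psi(\lambda)$ be its log-normalization. Suppose that $\Psi''(\lambda)=\operatorname{Var}_{\pi_\lambda}U\le v$ on $[0,1]$. The overlap of $\pi_\lambda$ and $\pi_{\lambda+h}$ is
$$\exp\Big(\Psi(\lambda+h/2)-\frac{\Psi(\lambda)+\Psi(\lambda+h)}2\Big)\ge e^{-vh^2/8}.$$
So the product laws $\bigotimes_{i=1}^M\pi_{(i-1)/M}$ and $\bigotimes_{i=1}^M\pi_{i/M}$ have overlap at least $e^{-v/(8M)}$.

**Without training.** Take $\pi_0=\mathcal N(0,I)$, $U=V-|x|^2/2$ and $M=r$. The weight is $(2\pi)^{d/2}\exp(-\sum_iU(x_i)/r)$. Since $|\nabla U(x)|\le|x|$ and $\mathbb E_{\pi_\lambda}|x|^2\le d$, we may take $v=d$. This proves the last claim of the theorem.

**With training.** Let $t\le1$, and define
$$z_\lambda(y)=\int e^{-V(y)-\langle\nabla V(y),x-y\rangle-\lambda U_y(x)}\,\mathcal N(x;y,tI)\,dx .$$
Then $z_0(y)=\exp(-V(y)+t|\nabla V(y)|^2/2)$ and $z_1(y)=Zp_t(y)$. For the laws of Section 3.2, the normalizations telescope:
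$$\frac{dP}{dQ}=\frac{p_t(y)}{q(y)}\,\frac{z_0(y)}{z_1(y)}\exp\Big(-\frac1M\sum_iU_y(x_i)\Big).$$
This proves (5) for every $V$ and every positive $q$.

The energy $W$ of $\pi_\lambda(\cdot\mid y)$ has Hessian at least $I/t$, and $\nabla W(y)=\nabla V(y)$. Therefore
$$d=\mathbb E\langle\nabla W(x),x-y\rangle\ge\frac{\mathbb E|x-y|^2}{2t}-\frac t2|\nabla V(y)|^2 .$$
If $|y|^2\le8d$, this gives $\mathbb E|x-y|^2\le34td$. Since $|\nabla U_y(x)|\le2|x-y|$, we may then take $v=136t^2d$.

The set $\{|y|^2\le8d\}$ has $p_t$-probability at least $3/4$. Using $\sqrt{p_tq}\ge\min(p_t,q)$ and $M\ge r/2$, we conclude that
$$\mathrm{TV}(p_t,q)\le\tfrac14\quad\Longrightarrow\quad\mathcal A\ge\tfrac12e^{-34t^2d/r}. \tag{11}$$

### D.2 Covering the blurred densities

**Lemma 2.** *For $1/d\le t\le1$, there is a finite set $\mathcal Q$ of positive densities, with*
$$\log|\mathcal Q|\le\exp(Ct^{-1}\log^3d),$$
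*such that for every $V\in\mathcal V$, some member is within total variation $1/100$ of $p_t$.*

*Proof.* For $G:\mathbb R^d\to\mathbb R^d$, view $\nabla^jG$ as a linear map $(\mathbb R^d)^{\otimes j}\to\mathbb R^d$. Let $\|\nabla^jG\|$ be its operator norm, where tensors carry the Euclidean norm. This operator norm is multiplicative under tensor products.

**1. Derivatives of a tilted mean.** Let $X$ have an energy with Hessian at least $\sigma^{-2}I$. Let $\mu(\eta)$ be its mean after tilting by $e^{\langle\eta,x\rangle}$. Define the Appell tensors
$$A_j(x)=\nabla_\eta^j\,\frac{e^{\langle\eta,x\rangle}}{\mathbb Ee^{\langle\eta,X\rangle}}\bigg|_{\eta=0}.$$
They satisfy $A_0=1$ and $\mathbb EA_j(X)=0$ for $j\ge1$. For a symmetric tensor $\Gamma$ with slices $\Gamma_i$, they also satisfy $\partial_i\langle A_j,\Gamma\rangle=j\langle A_{j-1},\Gamma_i\rangle$. Induction with the Poincaré inequality gives
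$$\mathbb E\langle A_j,\Gamma\rangle^2\le(j!)^2\sigma^{2j}|\Gamma|^2.$$
Since $\langle u,\nabla^j\mu(0)\Gamma\rangle=\operatorname{Cov}(\langle u,X\rangle,\langle A_j,\Gamma\rangle)$, it follows that
$$\|\nabla^j\mu(0)\|\le j!\,\sigma^{j+1}. \tag{12}$$

**2. The heat flow.** Now let $X\sim p$, and let $\xi$ be an independent standard Gaussian. Define
$$v_s(x)=\tfrac12\nabla\log p_s(x)=\frac{\mathbb E[X\mid X+\sqrt s\xi=x]-x}{2s}.$$
The conditional law has $\sigma^2=s/(1+s)$, and moving $x$ by $h$ tilts it by $h/s$. Put
$$b_s(y)=\frac{v_s(\sqrt{1+s}\,y)}{\sqrt{1+s}}+\frac y{2(1+s)} .$$
By (12), $b_s$ is globally Lipschitz, its Jacobian is symmetric, and
$$\nabla b_s\preceq0,\qquad\frac{\|\nabla^jb_s\|}{j!}\le\tfrac12s^{-(j+1)/2}\quad(j\ge2). \tag{13}$$

Since $\partial_sp_s=\operatorname{div}(p_sv_s)$, the equation $\dot Y_s=-b_s(Y_s)$ transports the laws of $(X+\sqrt s\xi)/\sqrt{1+s}$. Run it backward from $Y_S=z$, for a large time $S$, to time $\tau=t/2$. Write $\Phi(z)=Y_\tau$.

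By (13), $\Phi$ is 1-Lipschitz. At time $S$, the transported law is within Wasserstein-2 distance $2\sqrt{d/S}$ of the standard Gaussian. So the law of $\Phi(\xi)$ is within that distance of the law of $(X+\sqrt\tau\xi)/\sqrt{1+\tau}$.

**3. Derivatives of the flow.** Fix $z$ and let $a_j(s)=\|\nabla_z^jY_s\|/j!$. Differentiate the flow equation by Faà di Bruno's formula. The term containing $\nabla b_s$ generates a contraction in backward time. Duhamel's formula and (13) therefore give
$$a_j(s)\le\mathbf 1_{j=1}+\frac12\int_s^S\sum_{l\ge2}u^{-(l+1)/2}\sum_{\substack{j_1+\dots+j_l=j\\ j_i\ge1}}a_{j_1}(u)\cdots a_{j_l}(u)\,du .$$
Fix $J$. Put $\rho=\sqrt\tau/8$ and $G(s)=\sum_{j=1}^Ja_j(s)\rho^j$, so that $G(S)=\rho$. As long as $G\le2\rho$ on $[s,S]$, summing the geometric series gives
$$G(s)\le\rho+\int_s^Su^{-3/2}G(u)^2\,du<\rho+\frac{8\rho^2}{\sqrt\tau}=2\rho .$$
By continuity, $G(\tau)\le2\rho\le1$. Hence $\|\nabla^J\Phi\|\le J!\,(64/\tau)^{J/2}$ everywhere.

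**4. Polynomial approximation.** For a scalar function $g$ with Hermite components $g_l$,
$$\mathbb E|\nabla^Jg(\xi)|^2=\sum_l l(l-1)\cdots(l-J+1)\,\mathbb Eg_l(\xi)^2 .$$
Truncate each coordinate of $\Phi$ at degree $K=\lceil512J^2/\tau\rceil$. The total squared $L^2$ error is at most
$$d\,(2/K)^J(J!)^2(64/\tau)^J\le d\,4^{-J}.$$

Set $\delta=\sqrt t/400$. Choose $S$ with $2\sqrt{d/S}\le\delta$, and $J=\lceil C\log d\rceil$ with $d\,4^{-J}\le\delta^2$. The truncation has $L^2$ norm at most $2\sqrt d$ and lies in a fixed space of dimension at most $d(d+1)^K$. Take a $\delta$-net of that ball. Its log-cardinality is at most $\exp(Ct^{-1}\log^3d)$.

For some member $\Pi$ of the net, the law of $\sqrt{1+\tau}\,\Pi(\xi)$ is within Wasserstein distance $4\delta$ of $p_\tau$. Convolve both laws with $\mathcal N(0,\tau I)$. Two translates of this Gaussian at distance $h$ have total variation at most $h/\sqrt t$. So the convolved laws have total variation at most $4\delta/\sqrt t=1/100$. Let $\mathcal Q$ consist of the convolved laws obtained from the net. ∎

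### D.3 Selecting the noise

Set $t=C_1\log^3d/\log n$, with $C_1$ a large absolute constant. If $t>1$, the untrained noise already satisfies the theorem. Otherwise, Lemma 2 applies, and $\log(2|\mathcal Q|)\le\sqrt n$.

Add Gaussian noise to the data to obtain $n$ independent draws from $p_t$. Apply the minimum-distance estimator (Devroye and Lugosi, 2001, Theorem 6.3). It returns $q\in\mathcal Q$ with
$$\mathrm{TV}(q,p_t)\le3\min_{q'\in\mathcal Q}\mathrm{TV}(q',p_t)+2\eta,$$
where $\eta$ is the largest deviation between empirical and true probability over the sets $\{q'>q''\}$, for $q',q''\in\mathcal Q$.

By Hoeffding's inequality and a union bound, $\eta\le0.1$ with probability at least $0.9$. Then $\mathrm{TV}(q,p_t)\le1/4$, and (11) completes the proof. ∎

## Appendix E. Proof of Theorem 3

Use the energies of Appendix B with $N=r+1$ layers and uniform signs. Put $\beta=(\tanh a)^N$. Since $N\le\log n$, we have $\log(1/\beta)\le CN\log\log n$. If the constant in the theorem is small enough, then $n\le e^{\sqrt d}$ and
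$$m\le1/\beta\le d^{1/100},\qquad L\beta^2\ge d^{0.96}. \tag{14}$$

Simulate the training by probes. By (8), with probability $1-o(1)$ it reads the signs of at most $n^3$ balls. Call the other balls *untouched*. Given the training transcript, their signs are independent and uniform.

Let $\chi_{bj}=\prod_l\varepsilon_{bjl}$ be the parity of ball $j$ in block $b$. Define
$$G(x)=\sum_b\ \sum_{j\text{ untouched in block }b}\chi_{bj}\,\mathbf 1\{x_b\in K_j\},\qquad s=\frac{c_0m\beta L}8 .$$
We show that $G$ exceeds $s$ on the data but not on the noise.

**1. The data are correlated with the parities.** For $u\in K_j$,
$$\mathbb E_\varepsilon\big[\chi_{bj}e^{h_b(u)}\big]=\beta\,\mathbb E_\varepsilon e^{h_b(u)}\ge\beta .$$
Hence the sum over all balls
$$\sum_j\chi_{bj}\int_{K_j}e^{h_b}\,d\gamma$$
has mean at least $c_0m\beta$. By (7), with probability $1-o(1)$ it is within $n^{-2}$ of its mean in every block. Removing the touched balls changes it by at most $2n^32^{-k}$.

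Dividing by $\zeta_b\le2$ shows that each block contributes at least $c_0m\beta/4$ to $\mathbb E_pG$. Under $p$, the block contributions are independent and bounded in absolute value by $C_0m$. Hoeffding's inequality gives
$$p(G\le s)\le e^{-cL\beta^2}. \tag{15}$$

**2. The generator cannot learn the parities.** Condition on the training. The answer to a query at $x$ is determined by two items:

- the signs of the active layers, of which there is at most one per ball;
- one integer, the sum of the signs of all layers whose argument in $\psi$ is at least one.

The integer has absolute value at most $C_0mNL\le d^2$.

Replace the $r$ integers by a fixed sequence of guesses. If an inconsistent answer leaves the generator undefined, let it output zero. The modified generator reads at most $r<N$ signs of each ball. Given its transcript, the parities of the untouched balls are therefore independent and uniform.

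At its output, $G$ is a sum of at most $C_0mL$ independent uniform signs. It exceeds $s$ with probability at most $e^{-cL\beta^2}$.

The true run coincides with the modified run for one of at most $(3d^2)^r$ sequences of guesses. A union bound gives
$$\mathbb E\,q(G>s)\le(3d^2)^re^{-cL\beta^2}.$$
By (14) and Markov's inequality, $q(G>s)\le e^{-d^{0.9}}$ with probability $1-o(1)$.

**3. Conclusion.** Apply Cauchy–Schwarz separately on $\{G\le s\}$ and $\{G>s\}$. Together with (15), this gives
$$\int\sqrt{dp\,dq}\le\sqrt{p(G\le s)}+\sqrt{q(G>s)}\le e^{-\sqrt d}.$$
The bound holds with probability $1-o(1)$ over the signs and the training. Some fixed choice of signs therefore satisfies the theorem. ∎
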